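# A Short Proof of Spill-Free Stabilization of Viscous Liquid in a Tank

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic showed that a simple feedback law brings a tank of viscous liquid to rest at a prescribed position, exponentially fast and without spilling. Their theorem concerns classical solutions of the one-dimensional viscous Saint-Venant model that start in a sublevel set of a Lyapunov functional, and it requires an explicit inequality among the controller gains. This paper gives a short, self-contained proof under the same hypotheses. The idea is to solve the feedback law for the one variable that enters the Lyapunov derivative with the wrong sign. This writes the variable as a sum of three dissipated quantities, and the Cauchy-Schwarz inequality then yields exactly the original gain condition, with no parameters to tune. We also show that, for a sufficiently small position gain, a single exponential estimate holds for all classical solutions starting in the state space of the original theorem.

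**Keywords:** viscous Saint-Venant equations, Control Lyapunov Functional, state constraints, exponential stabilization.

## 1. Introduction

Moving a tank of liquid by acting on its acceleration is a benchmark problem in the control of Partial Differential Equations (PDEs). For the inviscid Saint-Venant model, local controllability was proved in [5] and stabilization of a linearized system was studied in [6]. A Lyapunov analysis of linearized viscous equations can be found in [7]. For the nonlinear viscous model, Karafyllis and Krstic [9] constructed a Control Lyapunov Functional (CLF) that also bounds the liquid level, and obtained semi-global, spill-free, exponential stabilization of classical solutions. The design was later extended to output feedback [11], wall friction [12] and surface tension [13] (see also the review [10]).

The present work concerns the proof of Theorem 1 in [9]. The difficulty is that the derivative of the CLF contains a positive term. In [9] this term is absorbed by expanding the square of the feedback law and applying two Young inequalities with free parameters. The parameters are then tuned, with the help of three further constants, and a contradiction argument controls the ratio of the highest to the lowest liquid level. The later treatments [12,13] keep a similar sequence of lemmas. They cover more general models and sharpen the level bounds, but for a given lower bound on the level their gain condition is more restrictive than that of [9] (see Section 3.3).

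We do not expand the square. We count it as part of the dissipation and read the feedback law as a formula for the troublesome variable. As a result,

1) the gain condition of [9] comes out of one three-term Cauchy-Schwarz inequality, and the Young parameters, their tuning and the analysis of the level ratio all disappear,
2) the two facts needed about the liquid follow from one pointwise inequality and one local balance law,
3) with a few more lines, and for a sufficiently small position gain, the stability estimate becomes uniform over the state space of [9].

The CLF, the feedback law and the content of Lemmas 1 and 2 below are due to [9], and both lemmas are proved here in full. The second velocity that we use underlies the Bresch-Desjardins entropy [3], and its symmetric use alongside the physical velocity follows [4]. Bounding a density through a primitive such as our function $G$ goes back to Kanel' [8], and the pointwise form of that argument is the Modica-Mortola trick [14]. Paying for a shortage of dissipation in one subsystem with an excess in another is a familiar principle of passivity theory (see [2]). Our contribution is Lemma 3, the shorter proof built on it, and Proposition 1.

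Section 2 recalls the model. Section 3 states the theorem and three lemmas. Section 4 presents the uniform estimate, which is not needed for the theorem. Section 5 contains all the proofs, and Section 6 concludes.

**Notation.** We use the following conventions and standard inequalities.

* Integrals without limits are taken over $x\in[0,L]$, and $\|\cdot\|$ is the norm of $L^2(0,L)$. Maxima and minima of functions of $x$ are taken over $[0,L]$.
* Subscripts $t,x$ denote partial derivatives, and $h[t]$ is the function $x\mapsto h(t,x)$.
* If $\varphi\in H^1(0,L)$ and $\varphi(0)=\varphi(L)=0$, then $\|\varphi\|\le (L/\pi)\|\varphi_x\|$ (Wirtinger's inequality).
* If $\varphi\in H^1(0,L)$ vanishes at some point, then $\|\varphi\|\le L\|\varphi_x\|$ and $\max\varphi^2\le 2\|\varphi\|\,\|\varphi_x\|$. These follow by integrating $\varphi_x$ and $(\varphi^2)_x$ from that point.

## 2. Description of the Problem

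The tank has length $L>0$ and walls of height $H_{\max}$. Its position error is $\xi$, its velocity is $w$, and its acceleration $-f$ is the control. In the frame of the tank, the liquid has level $h>0$ and velocity $v$. With gravity $g>0$, viscosity $\mu>0$ and liquid mass $m>0$, the model of [9] is

$$\dot\xi=w,\qquad \dot w=-f, \tag{1}$$

$$h_t+(hv)_x=0, \tag{2}$$

$$(hv)_t+\left(hv^2+\tfrac12 gh^2\right)_x=\mu(hv_x)_x+hf, \tag{3}$$

for $t>0$ and $x\in(0,L)$, together with

$$v(t,0)=v(t,L)=0,\qquad \int h(t,x)\,dx=m,\qquad\text{for } t\ge0. \tag{4}$$

The level at rest is $h^*=m/L$, and we assume that $h^*<H_{\max}$.

As in [9], a *classical solution* is a solution of (1)-(4), with $f$ continuous on $[0,\infty)$, such that

* $\xi\in C^1([0,\infty))\cap C^2((0,\infty))$ and $w\in C^0([0,\infty))\cap C^1((0,\infty))$,
* $h\in C^1([0,\infty)\times[0,L])\cap C^2((0,\infty)\times(0,L))$ and $h>0$,
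* $v\in C^0([0,\infty)\times[0,L])\cap C^1((0,\infty)\times[0,L])$, with $v[t]\in C^2((0,L))$ for $t>0$.

The goal is to steer $(\xi,w,h,v)$ to $(0,0,h^*,0)$ while the level at the walls stays below $H_{\max}$.

## 3. The Feedback Law

### 3.1. The Control Lyapunov Functional

Let $S$ be the set of all $(\xi,w,h,v)\in\mathbb R^2\times H^1(0,L)\times C^0([0,L])$ with $\min h>0$, $\int h\,dx=m$ and $v(0)=v(L)=0$. Given gains $q,k>0$, put

$$\eta=h-h^*,\qquad u=v+\mu\frac{h_x}{h},\qquad z=w+k\xi .$$

Since $\eta$ has mean zero, it vanishes at some point. In these variables the CLF of [9] is

$$V=\int e\,dx+\frac q2\left(k^2\xi^2+z^2\right),\qquad e=\frac h2\left(u^2+v^2\right)+g\eta^2 . \tag{5}$$

Set $c=1/(\mu\sqrt g)$ and, for $s>0$,

$$G(s)=\int_{h^*}^{s}\frac{|y-h^*|}{\sqrt y}\,dy=\operatorname{sgn}(s-h^*)\left(\tfrac23 s^{3/2}-2h^*\sqrt s+\tfrac43 (h^*)^{3/2}\right). \tag{6}$$

The function $G$ is an increasing $C^1$ bijection from $(0,\infty)$ onto $\left(-\tfrac43(h^*)^{3/2},\infty\right)$, and $G(h^*)=0$.

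### 3.2. The state space

The state space of [9] is $X=\{(\xi,w,h,v)\in S: V<R\}$, where

$$R=\frac{2\mu\sqrt g}{3}\left(2(h^*)^{3/2}+\sqrt{H_{\max}}\,\min(H_{\max}-3h^*,0)\right).$$

By (6), this definition is equivalent to

$$cR=\min\left(G(H_{\max}),\ \tfrac43(h^*)^{3/2}\right). \tag{7}$$

The distance of a state from the target, in the norm of $\mathbb R^2\times H^1(0,L)\times L^2(0,L)$, is

$$N=\left(\xi^2+w^2+\|\eta\|^2+\|h_x\|^2+\|v\|^2\right)^{1/2}.$$

Along a solution we write $V(t)$ and $N(t)$. The first lemma shows that no state in $X$ spills.

**Lemma 1:** *Every state in $S$ satisfies*

$$G(\max h)-G(\min h)\le cV. \tag{8}$$

*In particular, if $V\le\rho<R$, then $G^{-1}(-c\rho)\le h<H_{\max}$ on $[0,L]$.*

### 3.3. Main result

The feedback law, with a third gain $\sigma>0$, is

$$f=-\sigma\left(2\int hv\,dx+\mu\big(h(L)-h(0)\big)-q(w+k\xi)\right). \tag{9}$$

**Theorem 1 (Karafyllis and Krstic [9]):** *Let $r\in[0,R)$, and let $\sigma,q,k>0$ satisfy*

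$$k<q\theta\,\frac{G^{-1}(-cr)}{b+G^{-1}(-cr)},\qquad\text{where}\quad \theta=\frac{\sigma g}{g+\mu\sigma L},\quad b=\frac{4mL^2H_{\max}}{\mu\pi^2}\,\theta. \tag{10}$$

*Then there are constants $M,\lambda>0$ such that every classical solution of (1)-(4), (9) with $V(0)\le r$ remains in $X$ for all $t\geq 0$ and satisfies*

$$N(t)\le M\exp(-\lambda t)\,N(0),\qquad\text{for all } t\ge0. \tag{11}$$

Condition (10) is easier to read after taking reciprocals. For $\ell>0$ define

$$K(\ell)=\frac{b+\ell}{\theta\ell}=\frac1\sigma+\frac{\mu L}{g}+\frac{4mL^2H_{\max}}{\mu\pi^2\ell}. \tag{12}$$

Then (10) says precisely that $kK(\ell)<q$ for $\ell=G^{-1}(-cr)$. For the feedback law (9), the gain condition in [12,13] has the same form, with $\ell$ equal to the lower level bound of those papers and with the last two terms of (12) multiplied by 4 and 2, respectively.

### 3.4. Auxiliary results

The three terms of (12) correspond to three sources of dissipation: the controller, the slope of the free surface and the viscous stress. For a state in $S$ with $v\in H^1(0,L)$, and with $f$ given by (9), the total dissipation is

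$$D=\frac{f^2}{\sigma}+\mu g\|h_x\|^2+\mu\int hv_x^2\,dx. \tag{13}$$

**Lemma 2:** *Along every classical solution of (1)-(4), (9), the function $V(t)$ is continuous for $t\ge0$ and continuously differentiable for $t>0$, with*

$$\dot V=-D-qk^3\xi^2+qkz^2 . \tag{14}$$

Only the last term of (14) has the wrong sign. The next lemma controls it.

**Lemma 3:** *Every state in $S$ with $v\in H^1(0,L)$ and $0<\ell\le h\le H_{\max}$ satisfies*

$$q^2z^2\le K(\ell)\,D. \tag{15}$$

Thus the positive term in (14) is at most $kK(\ell)/q$ times the dissipation, and the gain condition says that this factor is less than one.

## 4. Must the Position Gain Vanish as $r$ Approaches $R$?

When $H_{\max}\ge3h^*$, we have $G^{-1}(-cr)\to0$ as $r\to R$, so (10) forces $k/q\to0$. The degeneration of the gain and of the constants $M,\lambda$ in this limit is discussed after Theorem 1 in [9]. It can be avoided. By conservation of mass, a deep trough must be accompanied by a crest, and (8) charges $V$ for both.

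**Proposition 1:** *There is a constant $\ell_0>0$, depending only on $g,\mu,L,m,H_{\max}$, with the following property. For all $\sigma,q,k>0$ with $kK(\ell_0)<q$, there are $M,\lambda>0$ such that every classical solution of (1)-(4), (9) with $V(0)<R$ remains in $X$ and satisfies (11).*

As in [9], the set $X=\{V<R\}$ depends on $q$ and $k$. The proposition makes no claim about the larger set of all states with $\max h<H_{\max}$, which is called the state space in [10,12,13].

## 5. Proofs

We begin with the three lemmas.

**Proof of Lemma 1:** Since $\mu h_x=h(u-v)$, we have almost everywhere

$$\mu\sqrt g\,\big|(G(h))_x\big|=\sqrt{gh}\,|\eta|\,|u-v|\le g\eta^2+\frac h4(u-v)^2\le e. \tag{16}$$

Integrating between a minimum point and a maximum point of $h$ gives (8).

Since $\eta$ vanishes somewhere, $G(\min h)\le0\le G(\max h)$. So if $V\le\rho<R$, then (8) and (7) give $G(\min h)\ge-c\rho>-\tfrac43(h^*)^{3/2}$ and $G(\max h)\le c\rho<G(H_{\max})$. The level bounds follow by applying $G^{-1}$. ◁

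**Proof of Lemma 2:** We first work in the open strip $t>0$, $0<x<L$, where $u$ and $v$ are $C^1$. By (2), every $C^1$ function $\varphi$ satisfies

$$(h\varphi)_t+(hv\varphi)_x=h(\varphi_t+v\varphi_x). \tag{17}$$

Differentiating (2) in $x$ gives $(h_x)_t+(vh_x)_x=-(hv_x)_x$. Adding $\mu$ times this equation to (3) cancels the viscous term and yields $(hu)_t+(hvu)_x=h(f-gh_x)$. By (17), this equation and (3) become

$$h(u_t+vu_x)=h(f-gh_x),\qquad h(v_t+vv_x)=h(f-gh_x)+\mu(hv_x)_x .$$

Multiply the first by $u$, the second by $v$, and add. With $\varphi=(u^2+v^2)/2$ in (17) and $h(u+v)=2hv+\mu h_x$, we get

$$(h\varphi)_t+(hv\varphi)_x=(f-gh_x)(2hv+\mu h_x)+\mu v(hv_x)_x .$$

Equation (2) also gives $(g\eta^2)_t+(2g\eta hv)_x=2ghvh_x$. The sum of the last two identities is the local balance law

$$e_t+J_x=f(2hv+\mu h_x)-\mu gh_x^2-\mu hv_x^2,\qquad J=hv\,(\varphi+2g\eta-\mu v_x). \tag{18}$$

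The functions $e$, $J$ and the right side of the balance law are continuous on $(0,\infty)\times[0,L]$, and $J=0$ at both walls. Integrate (18) over $[t_1,t_2]\times[\delta,L-\delta]$, with $0<t_1<t_2$, and let $\delta\to0$. This shows that $\int e\,dx$ is $C^1$ for $t>0$, with

$$\frac{d}{dt}\int e\,dx=f\int(2hv+\mu h_x)\,dx-\mu g\|h_x\|^2-\mu\int hv_x^2\,dx .$$

For the tank, (1) and $w=z-k\xi$ give

$$\frac{d}{dt}\,\frac q2\left(k^2\xi^2+z^2\right)=qkw(k\xi+z)-qzf=qkz^2-qk^3\xi^2-qzf .$$

By (9), the terms containing $f$ in these two formulas add up to $-f^2/\sigma$. This proves (14). Finally, $V$ is continuous at $t=0$ because $\xi,w,h,h_x,v$ are continuous up to $t=0$ and $h>0$. ◁

**Proof of Lemma 3:** Solving (9) for $z$ gives

$$qz=\frac f\sigma+\mu\int h_x\,dx+2\int hv\,dx .$$

We have $\|h\|^2\le mH_{\max}$ and, by Wirtinger's inequality,

$$\|v\|^2\le\frac{L^2}{\pi^2\ell}\int hv_x^2\,dx. \tag{19}$$

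Since $\left|\int h_x\,dx\right|\le\sqrt L\,\|h_x\|$ and $\left|\int hv\,dx\right|\le\|h\|\,\|v\|$, it follows that

$$q|z|\le\sqrt{\frac1\sigma}\,\sqrt{\frac{f^2}{\sigma}}+\sqrt{\frac{\mu L}{g}}\,\sqrt{\mu g\|h_x\|^2}+\sqrt{\frac{4mL^2H_{\max}}{\mu\pi^2\ell}}\,\sqrt{\mu\int hv_x^2\,dx}\,.$$

By (12), (13) and the Cauchy-Schwarz inequality in $\mathbb R^3$, the right side is at most $\sqrt{K(\ell)D}$. ◁

We now prove the main result.

**Proof of Theorem 1:** Inequality (10) is strict and $G^{-1}$ is continuous, so (10) still holds with $r$ replaced by some $\rho\in(r,R)$. Put $\ell=G^{-1}(-c\rho)$. By (12) and Lemma 1,

$$kK(\ell)<q,\qquad\text{and}\qquad \ell\le h<H_{\max}\ \text{ whenever } V<\rho. \tag{20}$$

From here on we use only (20) and $V(0)<\rho\le R$.

Let $\tau=\inf\{t\ge0:V(t)\ge\rho\}\in(0,\infty]$. On $(0,\tau)$, Lemmas 2 and 3 give

$$\dot V\le-\omega\,(D+\xi^2),\qquad \omega=\min\left(1-\frac{kK(\ell)}{q},\ qk^3\right)>0. \tag{21}$$

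Hence $V$ is non-increasing on $[0,\tau)$. A finite $\tau$ would give $\rho\le V(\tau)\le V(0)<\rho$ by continuity, so $\tau=\infty$. The solution therefore remains in $X$, the level bounds in (20) hold for all $t\ge0$, and (21) holds for all $t>0$.

It remains to compare $V$ and $D+\xi^2$ with $N^2$. Apply the elementary inequalities

$$\tfrac13(\alpha^2+\beta^2)\le \alpha^2+(\alpha+\beta)^2\le3(\alpha^2+\beta^2)$$

in (5), with $(\alpha,\beta)=(v,\mu h_x/h)$ and with $(\alpha,\beta)=(k\xi,w)$. Since $\ell\le h\le H_{\max}$, we obtain

$$c_1N^2\le V\le c_2N^2, \tag{22}$$

where $c_1=\frac16\min\left(\ell,\mu^2/H_{\max},g,qk^2,q\right)$ and $c_2=\frac32\max\left(H_{\max},\mu^2/\ell,g,qk^2,q\right)$.

Next, $\|\eta\|\le L\|h_x\|$ and $w^2\le2z^2+2k^2\xi^2$. Together with (13), (15) and (19), these give, for $t>0$,

$$N^2\le(1+2k^2)\,\xi^2+\left(\frac{2K(\ell)}{q^2}+\frac{1+L^2}{\mu g}+\frac{L^2}{\mu\pi^2\ell}\right)D\le c_3\,(D+\xi^2), \tag{23}$$

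where $c_3$ is the larger of the two coefficients.

By (21)-(23), $\dot V\le-2\lambda V$ for $t>0$, with $\lambda=\omega/(2c_2c_3)$. Thus $V(t)\le\exp(-2\lambda t)V(0)$, and (22) yields (11) with $M=\sqrt{c_2/c_1}$. Neither constant depends on the solution. ◁

We close with the proof of the uniform estimate.

**Proof of Proposition 1:** Consider a state in $X$. Lemma 1 gives $h<H_{\max}$, and (16) gives $\mu^2h_x^2/(4h)\le e$. Hence $\|h_x\|^2\le B$, where $B=4H_{\max}R/\mu^2$.

Let $p=\max\eta\ge0$ and $d=-\min\eta\ge0$. Integrating $(p-\eta)(\eta+d)\ge0$ and using $\int\eta\,dx=0$ gives $\|\eta\|^2\le Lpd$, which is the Bhatia-Davis inequality [1]. Therefore

$$d^4\le4\|\eta\|^2\|h_x\|^2\le4LBpd .$$

If $d\le h^*/2$, then $\min h\ge h^*/2$. Otherwise $p\ge p_0$, where $p_0=(h^*)^3/(32LB)$, and (8), (7) give

$$G(\min h)\ge G(h^*+p_0)-cR>-\tfrac43(h^*)^{3/2}.$$

In both cases $\min h\ge\ell_0$, where

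$$\ell_0=\min\left(h^*/2,\ G^{-1}\big(G(h^*+p_0)-cR\big)\right)>0 .$$

This constant does not depend on the gains. If $kK(\ell_0)<q$, then (20) holds with $\rho=R$ and $\ell=\ell_0$, and the rest of the proof of Theorem 1 applies unchanged. ◁

## 6. Concluding Remarks

The theorem of [9] rests on the level bound (8), the balance (14) and the inequality $q^2z^2\le K(\ell)D$. The last of these also explains the gain condition: $K(\ell)$ has one term for each source of dissipation, and the ratio $q/k$ must exceed their sum.

As in [9], all statements here are estimates for classical solutions. Existence and uniqueness for the closed-loop system, and the extension to weak solutions, are not addressed. A natural next question is whether the argument of Lemma 3 also relaxes the gain conditions of [12,13] in the presence of wall friction or surface tension.
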